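# A short analysis of federated and differentially private KL divergence estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedPriKL, due to Biswas, Cormode, Maple and Scott, estimates the KL divergence between a public distribution and the data of federated clients. Their main result is that the estimate is differentially private, unbiased batch by batch, and of explicitly bounded variance. We give a short, self-contained proof. For the variance, we bound two squares by affine functions of the likelihood ratio, whose mean is one. This removes the higher-moment estimates of the original argument and improves its bound. For privacy, we treat all messages to the server as a single Gaussian vector and derive the noise calibration from $1+w\le e^w$. The original privacy statement has no restriction on $\varepsilon$ and is false for large $\varepsilon$. We prove it for every $(\varepsilon,\delta)$ at which the Gaussian calibration it relies on is correct.

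## I. Introduction

A service whose data stays on its users' devices needs to know when that data has drifted from a reference distribution $\Pi$. Biswas et al. [1] address this need with FedPriKL. The protocol samples a few points from $\Pi$, securely aggregates their frequencies under the private distribution $P$, and releases noisy values of a function of the ratio $r=P/\Pi$. The average of these values estimates $D_{\mathrm{KL}}(\Pi\|P)$.

The main result of [1] is the guarantee for this protocol with a trusted aggregator. It consists of privacy, batch-wise unbiasedness and a variance bound [1, Thms. IV.6–IV.8], and rests on two sensitivity bounds [1, Thms. IV.4, IV.5]. We reprove all five statements for the same algorithm and the same noise.

Our contributions are the following.

- We bound the second moment of the log-ratio in one line. With $\alpha=\max r$ and $\beta=\max 1/r$, the term $\max\{\alpha,\beta^2\}$ in the original variance bound improves to $\beta$. The batches may also differ in size and distribution.
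- We derive both sensitivity bounds, and their smoothed versions, from one pointwise estimate. One Gaussian comparison then gives privacy for the server's entire view. We prove that comparison too, so no result from the literature is assumed.
- We make explicit the range of privacy parameters, and show by example that a restriction is necessary.

## II. Related Work

The closest work is [1], which contains the only earlier proof of the full guarantee that we know. The underlying non-private estimator is Schulman's control-variate estimator [2]. Amini, Vieira and Cotterell [3, Props. 1, 2] give its variance decomposition and identify the cross term with the symmetrized KL divergence, as does [1]. We use the same identity. Those propositions do not bound the variance of the log-ratio or address privacy.

The inequality $\ln^2 z\le (z-1)^2/z$ is the classical comparison of the geometric and logarithmic means, and [1] uses it as well. There, the right side is treated as the product $|z-1|\,|1-1/z|$, which leads to second moments of both $r$ and $1/r$. We treat it as the sum $z+1/z-2$, after which linearity of expectation suffices. Finer bounds on moments of log-ratios are known in statistics [4], [5]. We do not need them, and we do not claim that our variance bound is optimal.

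The Gaussian calibration with constant $1.25$ is proved for $\varepsilon<1$ by Dwork and Roth [6], using a tail estimate. Its failure for large $\varepsilon$ was shown by Balle and Wang [7] and by Zhao et al. [8]. Our derivation follows the moment-generating-function method of Bun and Steinke [9], in the form developed by Canonne, Kamath and Steinke [10, Lemma 9, Prop. 12]. We use a cruder constant than [10], which needs no optimization and still recovers $1.25$.

## III. Preliminaries and Background

### A. Probability Distributions & Divergences

Let $\mathcal X$ be finite, let $\Pi$ be a public distribution on $\mathcal X$ with full support, and put $\pi_{\min}=\min_x\Pi(x)$. Recall that
$$D_{\mathrm{KL}}(P_1\|P_2)=\sum_x P_1(x)\ln\frac{P_1(x)}{P_2(x)}.$$
Table I defines the quantities attached to a second full-support distribution $P$. A subscript $t$ means that they are computed from the distribution $P_t$ of batch $t$.

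| Symbol | Meaning |
|---|---|
| $r(x)$ | $P(x)/\Pi(x)$ |
| $\alpha,\ \beta$ | $\max_x r(x),\ \ \max_x 1/r(x)$ |
| $D$ | $D_{\mathrm{KL}}(\Pi\Vert P)$ |
| $J$ | $D_{\mathrm{KL}}(P\Vert\Pi)+D_{\mathrm{KL}}(\Pi\Vert P)$ |
| $\Phi(x)$ | $\lambda(r(x)-1)-\ln r(x)$, for a fixed $\lambda\in\mathbb R$ |

*Table I. Notation.*

### B. Privacy standards

Two datasets are *adjacent* if one is obtained from the other by replacing a single record. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(S)\in O]\le e^\varepsilon\Pr[\mathcal M(S')\in O]+\delta$$
for all adjacent $S,S'$ and all measurable $O$. Throughout, $\varepsilon>0$, $0<\delta<1$, and
$$c=\sqrt{2\ln(1.25/\delta)}.$$

**Definition III.1 (Valid parameters).** The pair $(\varepsilon,\delta)$ is *valid* if, in every dimension $d$ and with $Z\sim\mathcal N(0,I_d)$,
$$\Pr[u+Z\in O]\le e^\varepsilon\Pr[v+Z\in O]+\delta \tag{1}$$
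for all measurable $O$ and all $u,v\in\mathbb R^d$ with $\|u-v\|_2\le\varepsilon/c$.

After rescaling, the case $d=1$ is exactly the Gaussian noise rule quoted in [1, Cor. III.1]. It implies the general case: rotate $u-v$ onto the first axis and condition on the other coordinates. The valid pairs are therefore precisely those for which the rule used in [1] is true.

**Lemma III.2 (Gaussian noise).** The pair $(\varepsilon,\delta)$ is valid whenever
$$e^{\varepsilon/2}\le1.25\,(1+c^2/\varepsilon).$$
This holds for every $\delta$ if $\varepsilon\le1$, and for every $\delta\le10^{-6}$ if $\varepsilon\le4$.

The second range includes all the parameters in the experiments of [1].

### C. Federated Computation

The clients are divided into $T$ disjoint batches, chosen without regard to the values of their records. We treat the batches as fixed and public. Batch $t$ has histogram $h_t$, total count $N_t$, and distribution $P_t=h_t/N_t$. A trusted aggregator receives securely summed counts, and the server sees only the sampled points and the aggregator's messages.

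We consider datasets with $h_t(x)\ge1$ for all $t$ and $x$, so that the logarithms are defined. The privacy analysis in [1] assumes $h_t(x)\ge2$. Remark 1 removes the assumption by smoothing.

## IV. DP estimator of KL divergence

Two facts supply everything needed about a single sample. In both, $r$ stands for $r(X)$ with $X\sim\Pi$.

**Fact IV.1.** $\mathbb E[r]=1$, $\ \mathbb E[-\ln r]=D$, and $\mathbb E[(r-1)\ln r]=J$.

*Proof.* Write each expectation as a sum and use $\Pi(x)r(x)=P(x)$. ∎

**Fact IV.2.** $\mathbb E[(r-1)^2]\le\alpha-1$ and $\mathbb E[\ln^2 r]\le\beta-1$.

*Proof.* The exponential series gives $w^2\le e^w+e^{-w}-2$ for all real $w$. Hence
$$(r-1)^2\le\alpha r-2r+1,\qquad \ln^2 r\le r+\frac1r-2\le r+\beta-2.$$
Take expectations and use $\mathbb E[r]=1$. ∎

The remaining proofs are in the appendix.

### A. FedPriKL with trusted aggregator

The protocol [1, Alg. 2] uses the noise scales
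$$\sigma_t=\frac{c\sqrt m\,\kappa_t}{\varepsilon},\qquad\text{where}\quad \kappa_t=\frac{|\lambda|}{N_t\pi_{\min}}+\ln2.$$

> **Algorithm 1 (FedPriKL).** For $t=1,\dots,T$ and $i=1,\dots,m$, with all draws independent:
>
> 1. Sample $X_{t,i}\sim\Pi$.
> 2. The aggregator obtains $P_t(X_{t,i})$ by secure aggregation over batch $t$.
> 3. It sends $Y_{t,i}=\Phi_t(X_{t,i})+\sigma_tZ_{t,i}$ to the server, where $Z_{t,i}\sim\mathcal N(0,1)$.
>
> The server outputs $\hat D=\frac1{mT}\sum_{t,i}Y_{t,i}$.

**Privacy analysis.** We first bound the effect of one record on one value of $\Phi$.

**Theorem IV.3 (Sensitivity).** Let $s>0$. Suppose $h,h':\mathcal X\to[s,\infty)$ both sum to $N$ and satisfy $|h(x)-h'(x)|\le1$ for all $x$. Let $\Phi,\Phi'$ correspond to the distributions $h/N,\ h'/N$. Then, for every $x$,
$$|\Phi(x)-\Phi'(x)|\le\frac{|\lambda|}{N\pi_{\min}}+\ln\Big(1+\frac1s\Big).$$

A pointwise bound passes to any average. With $s=1$, averaging over the samples gives [1, Thm. IV.5]. Setting $\lambda=0$ and averaging against $\Pi$ shows that $D$ has sensitivity at most $\ln2<0.7$, which is [1, Thm. IV.4]. On the datasets considered there we may take $s=2$, improving $\ln2$ to $\ln(3/2)$.

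**Theorem IV.4 (Privacy).** For every valid $(\varepsilon,\delta)$, the server's view $(X_{t,i},Y_{t,i})_{t,i}$ is $(\varepsilon,\delta)$-DP. In particular, so is $\hat D$.

*Remark 1 (Smoothing).* For arbitrary counts, replace $h_t$ by $h_t+s$ with a fixed $s>0$, as proposed in [1, Remark 2]. The new total is at least $N_t$, so Theorem IV.3 gives the bound $\kappa_t=|\lambda|/(N_t\pi_{\min})+\ln(1+1/s)$. Theorems IV.4 and IV.5 then hold, with the same proofs, for this $\kappa_t$ and the smoothed distributions.

*Remark 2 (A restriction on $\varepsilon$ is necessary).* Fix $\delta$. Let $\Pi$ be uniform on two points, and take $m=T=1$ and $\lambda=0$. For the histogram $(2,4)$, the values of $\Phi$ are $\ln(3/2)$ and $-\ln(4/3)$. Both exceed $1/4$ in absolute value, so $\Pr[|\hat D|>1/4]\to1$ as $\varepsilon\to\infty$. For the adjacent histogram $(3,3)$ we have $\Phi\equiv0$, and the Gaussian tail bound gives
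$$e^\varepsilon\Pr[|\hat D|>1/4]\le2\exp\Big(\varepsilon-\frac{\varepsilon^2}{32c^2\ln^22}\Big)\to0.$$
Thus the algorithm is not $(\varepsilon,\delta)$-DP for large $\varepsilon$.

**Utility analysis.** The mean and variance need no restriction on $\varepsilon$.

**Theorem IV.5 (Mean and variance).** For every $\lambda\in\mathbb R$,
$$\mathbb E[\hat D]=\frac1T\sum_{t=1}^T D_{\mathrm{KL}}(\Pi\|P_t)$$
and
$$\operatorname{Var}[\hat D]\le\frac1{T^2}\sum_{t=1}^T\left(\frac{\lambda^2(\alpha_t-1)+\beta_t-1-D_t^2-2\lambda J_t}{m}+\frac{c^2\kappa_t^2}{\varepsilon^2}\right).$$
In particular, if $P_t=P$ and $N_t=N$ for all $t$, then $\mathbb E[\hat D]=D$ and
$$\operatorname{Var}[\hat D]\le\frac{\lambda^2(\alpha-1)+\beta-1-D^2-2\lambda J}{mT}+\frac{2\ln(1.25/\delta)}{T\varepsilon^2}\Big(\frac{|\lambda|}{N\pi_{\min}}+\ln2\Big)^2. \tag{2}$$

The formula for the mean is [1, Thm. IV.7]. The bound of [1, Thm. IV.8] is (2) with $\max\{\alpha,\beta^2\}$ in place of $\beta$. Since $P$ and $\Pi$ both sum to one, $\beta\ge1$, with equality only if $P=\Pi$. So (2) implies that bound, and is strictly stronger whenever $P\ne\Pi$.

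## V. Analysis of the optimal variance parameter

The same calculation recovers the best choice of $\lambda$ found in [1].

**Corollary V.1.** Suppose $P_t=P\neq\Pi$ and $N_t=N$ for all $t$. Put $V=\mathbb E[(r-1)^2]$, $a=1/(N\pi_{\min})$ and $\gamma=mc^2/\varepsilon^2$. Then $\operatorname{Var}[\hat D]$ is minimized at
$$\lambda_0=\max\Big\{0,\ \frac{J-\gamma a\ln2}{V+\gamma a^2}\Big\}.$$

This is [1, Thm. V.3]. The noiseless case is $\gamma=0$, where $\lambda_0=J/V\ge J/(\alpha-1)$ by Fact IV.2. Any $\gamma>0$ gives a smaller value. These are the remaining statements of [1, Sec. V].

## VI. Concluding Remarks

The tools used here are standard. The simplification comes from the steps that turn out to be unnecessary, which Table II lists.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Second moment of $\ln r$ | Factorization, Cauchy–Schwarz, a maximum of two terms, Jensen, and estimates of $\mathbb E[r^2]$ and $\mathbb E[r^{-2}]$ | Expectation of $\ln^2r\le r+\beta-2$ |
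| Sensitivity | Two separate derivations, one with two values of $\lambda$ and a three-way maximum | One pointwise bound, with no cases |
| Privacy | Parallel composition and rescaling, for the final average | One Euclidean distance, for the whole view |
| Gaussian calibration | Quoted from [6] | Derived from $1+w\le e^w$ |

*Table II. The two arguments compared.*

The shorter proof also shows that, at the value $\lambda=0$ recommended in [1], the variance bound need not involve $\alpha$ at all.

## Appendix: Additional Proofs

### A. Proof of Lemma III.2

Put $\theta=c^2/\varepsilon$. For every real $w$, the number $1-e^{-w}$ is at most $1$ and at most $w$. Therefore
$$(1+\theta)(1-e^{-w})\le1+\theta w\le e^{\theta w}. \tag{3}$$
Let $p,q$ be the densities of $u+Z$ and $v+Z$, let $\mu=\|u-v\|_2$, and set
$$W=\ln\frac{p(u+Z)}{q(u+Z)}-\varepsilon=\langle u-v,Z\rangle+\frac{\mu^2}2-\varepsilon.$$
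By (3) and the Gaussian moment generating function,
$$\int_O(p-e^\varepsilon q)=\mathbb E\big[(1-e^{-W})\mathbf 1_{\{u+Z\in O\}}\big]\le\frac{\mathbb E[e^{\theta W}]}{1+\theta}=\frac{e^{\theta(1+\theta)\mu^2/2-\theta\varepsilon}}{1+\theta}.$$
Since $\theta\mu^2\le\varepsilon$ and $\theta\varepsilon=c^2$, the exponent is at most $(\varepsilon-c^2)/2$. As $e^{-c^2/2}=\delta/1.25$, the right side is at most
$$\frac{e^{\varepsilon/2}}{1.25(1+\theta)}\,\delta\le\delta,$$
which proves (1).

It remains to check the two ranges. If $\varepsilon\le1$, then $\theta\ge2\ln1.25>0.4$, so $1.25(1+\theta)>1.75>e^{1/2}$. If $\varepsilon\le4$ and $\delta\le10^{-6}$, then $c^2>28$ and $\theta>7$, so $1.25(1+\theta)>10>e^2$. ∎

### B. Proof of Theorem IV.3

We have
$$\Phi(x)-\Phi'(x)=\lambda\,\frac{h(x)-h'(x)}{N\Pi(x)}-\ln\frac{h(x)}{h'(x)}.$$
The two counts differ by at most $1$ and are both at least $s$. So the first term is at most $|\lambda|/(N\pi_{\min})$ in absolute value, and the ratio of the counts, in either order, is at most $1+1/s$. ∎

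### C. Proof of Theorem IV.4

Fix the sampled points. Under two adjacent datasets, the vector $(Y_{t,i}/\sigma_t)_{t,i}$ has the forms $u+Z$ and $v+Z$, with $Z$ standard Gaussian in $\mathbb R^{mT}$. Replacing a record preserves all batch sizes and affects only one batch, say $t$. By Theorem IV.3 with $s=1$, the vectors $u$ and $v$ differ in at most $m$ coordinates, each by at most $\kappa_t/\sigma_t$. Hence
$$\|u-v\|_2\le\frac{\sqrt m\,\kappa_t}{\sigma_t}=\frac\varepsilon c,$$
and (1) applies. The law of the sampled points does not depend on the data, so averaging (1) over them proves that the view is $(\varepsilon,\delta)$-DP. Every event concerning $\hat D$ is an event concerning the view. ∎

### D. Proof of Theorem IV.5

Consider one sample and omit the subscript $t$. By Fact IV.1, $\mathbb E[\Phi]=D$. Expanding $\Phi^2$ and then applying Fact IV.2 gives
$$\begin{aligned}\operatorname{Var}[\Phi]&=\lambda^2\,\mathbb E[(r-1)^2]-2\lambda J+\mathbb E[\ln^2r]-D^2\\&\le\lambda^2(\alpha-1)-2\lambda J+\beta-1-D^2.\end{aligned} \tag{4}$$
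The messages $Y_{t,i}$ are independent, with mean $D_t$ and variance $\operatorname{Var}[\Phi_t]+\sigma_t^2$. Their average therefore satisfies
$$\mathbb E[\hat D]=\frac1T\sum_tD_t,\qquad\operatorname{Var}[\hat D]=\frac1{mT^2}\sum_t\big(\operatorname{Var}[\Phi_t]+\sigma_t^2\big). \tag{5}$$
Substitute (4) and $\sigma_t^2=mc^2\kappa_t^2/\varepsilon^2$. ∎

### E. Proof of Corollary V.1

By (5) and the equality in (4), $mT\operatorname{Var}[\hat D]$ equals
$$(V+\gamma a^2)\lambda^2-2J\lambda+2\gamma a(\ln2)|\lambda|$$
plus a term independent of $\lambda$. Since $P\ne\Pi$, both $V$ and $J$ are positive. Replacing a negative $\lambda$ by $|\lambda|$ thus lowers the expression. On $[0,\infty)$ it is a convex parabola with vertex $(J-\gamma a\ln2)/(V+\gamma a^2)$, so its minimum is at $\lambda_0$. ∎
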